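# Exact Fourier-Sparse Recovery over the Hypercube: Optimal Time and the Sharp Query Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering a function $f:\mathbb F_2^n\to\mathbb R$ with at most $k$ nonzero Fourier coefficients from its values at chosen points. For arbitrary supports and coefficients, a recent non-adaptive algorithm does this with $O(nk)$ queries in $O(nk\log k)$ time. The known query lower bound is $\Omega(k(n-\log k))$.

We give a non-adaptive randomized algorithm that runs in $O(nk)$ time and makes $(1+o(1))\,k(n-\log k)$ queries as $n-\log k\to\infty$. We also prove that the leading constant $1$ cannot be lowered when $k$ is a power of two. The number of queries has the optimal order for every $k$, and the running time has the optimal order for $k\le 2^{(1-\Omega(1))n}$, even among adaptive algorithms.

The algorithm places many frequencies in each hash bucket and decodes them jointly. An entropy inequality shows that this costs asymptotically at most one query per unknown bit, however the coefficients cancel.

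## 1 Introduction

We are given oracle access to a function $f:\mathbb F_2^n\to\mathbb R$ with at most $k$ nonzero Fourier coefficients, and we must list those coefficients exactly. Anonymous (2026) solves this problem with $O(nk)$ non-adaptive queries in $O(nk\log k)$ time, and asks whether the constant in that analysis can be sharpened. Our main result (Theorem 1) removes the factor $\log k$ from the time and brings the leading constant of the query bound down to $1$. Theorem 2 shows that this constant is the best possible.

**Sparse Recovery:** A vector with few nonzero entries is determined by far fewer linear measurements than its dimension (Candès et al., 2006; Donoho, 2006). The two basic questions are how many measurements are needed and how quickly they can be decoded.

**Fourier Sparse Recovery:** When the sparse vector is a spectrum, each measurement is a value of the function. Fast algorithms choose the evaluation points so that the frequencies are hashed into buckets, and then identify the frequencies that land alone. On cyclic groups of order $N=2^n$, this takes $O(k\log N)$ time for exactly sparse spectra of bounded precision (Hassanieh et al., 2012).

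**Fourier Sparse Recovery on the Boolean Cube:** Here the problem goes back to Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). It includes learning shallow decision trees and cut functions of sparse graphs (Stobbe & Krause, 2012). Hashing is done by restriction to a subspace (Scheibler et al., 2015; Cheraghchi & Indyk, 2016; Amrollahi et al., 2019).

Throughout, logarithms are to base 2 and
$$\lambda:=n-\log k .$$

**Theorem 1.** *Fix $\delta\in(0,1)$. There is a non-adaptive randomized algorithm (Algorithm 2) with the following guarantee. For every $1\le k\le 2^n$ and every $f:\mathbb F_2^n\to\mathbb R$ of Fourier sparsity at most $k$, it recovers $\hat f$ exactly with probability at least $1-\delta$. It makes at most*
$$k\lambda+O\!\left(k+\frac{k\lambda}{\log^{1/12}(\lambda+2)}\right)$$
*queries and runs in $O(nk)$ time. The implied constants depend only on $\delta$.*

Time is measured in the exact-arithmetic model of Anonymous (2026). For functions with $O(n)$-bit integer values, the same bounds hold on an ordinary word RAM (Subsection B.1).

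**Theorem 2.** *Let $k$ be a power of two with $\lambda\ge16$, and consider algorithms that make at most $Q$ queries.*

*(a) If a non-adaptive algorithm recovers every $k$-sparse function with probability at least $1/3$, then $Q>k(\lambda-4\sqrt\lambda)$.*

*(b) If an adaptive algorithm does so with probability at least $2/3$, then $Q\ge k\lambda/3$.*

Thus for powers of two the non-adaptive query complexity is $(1+o(1))k\lambda$ as $\lambda\to\infty$. For other $k$, rounding down to a power of two shows that Theorem 1 is within a factor $2+o(1)$ of the optimum. For bounded $\lambda$ it uses $O(k)$ queries, and $k$ are needed even if the support is known. By part (b), the running time is optimal whenever $\lambda=\Omega(n)$.

**Comparison with Anonymous (2026).** That paper is the closest to ours. Its analysis gives $400k(n+1)$ queries. Its time is dominated by $n+1$ Walsh–Hadamard transforms of length $\Theta(k)$.

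Dense transforms of length $N$ have recently been shown to have linear circuits of size $O(N\sqrt{\log N})$, which is optimal; see Ye (2026) and the results of Alman and of OpenAI described there. Substituting these circuits would still leave a cost of order $nk\sqrt{\log k}$. We combine the measurements before transforming them, so that all our transforms together have length $O(k)$.

| Work | Spectrum | Queries | Time |
|---|---|---|---|
| Scheibler et al. (2015) | random | $O(k\lambda)$ | $O(k\lambda\log k)$ |
| Amrollahi et al. (2019), degree $n$ | arbitrary | $O(nk\log n)$ | $O(nk\log^2k\log^2n)$ |
| Anonymous (2026) | arbitrary | $400k(n+1)$ | $O(nk\log k)$ |
| Theorem 1 | arbitrary | $(1+o(1))k\lambda$ | $O(nk)$ |

**Comparison with other work.** Cheraghchi & Indyk (2016) give a deterministic algorithm with $k^{1+\eta}n^{O(1)}$ queries for each fixed $\eta>0$. Cheraghchi & Lyu (2026) use $O(nk\log k)$ queries and polynomial time, and cover a larger family of groups. Both handle approximately sparse spectra, which we do not.

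Haviv & Regev (2015, Theorem 3.7) prove an $\Omega(k\lambda)$ lower bound for random samples, by an argument that applies to any fixed query set. Theorem 2 refines their use of subspace indicators.

**Our approach.** Isolation leaves a constant fraction of the buckets empty or undecodable. We use far fewer than $k$ buckets, so that most buckets have close to the average load. The difficulty is then that the coefficients in a bucket can cancel. For example, if $V$ is a subspace, a function $\chi_\alpha\mathbf 1_V$ with $\kappa$ frequencies vanishes on all but a $1/\kappa$ fraction of the cube. Lemma 1 shows that no function with $\kappa$ frequencies reveals information more slowly than this one.

Several standard tools turn that fact into an algorithm:

- We concatenate a short inner code with an outer code (Forney, 1966).
- We analyze the random inner code by grouping errors according to the subspace they span, as in work on linear codes for multiple-access channels (Lim et al., 2019).
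- Our outer checks, and the ratio that identifies an isolated frequency, are modeled on invertible Bloom filters (Eppstein & Goodrich, 2011).
- We pack many values into the digits of one number, which is Kronecker substitution.

**Organization.** Section 2 fixes notation and the model. Section 3 gives a short algorithm with $O(k\lambda+k)$ queries and $O(nk)$ time. Section 4 presents the main algorithm, its analysis, and the proof of Theorem 2. Appendix A completes the proof of Theorem 1, and Appendix B treats precision and open questions.

## 2 Background

Write $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$ and $\hat f(\alpha)=\mathbb E_x[f(x)\chi_\alpha(x)]$, so that $f=\sum_\alpha\hat f(\alpha)\chi_\alpha$. We call $f$ *$k$-sparse* if $|\operatorname{supp}\hat f|\le k$. The fast Walsh–Hadamard transform computes all coefficients of a function on $\mathbb F_2^b$ in time $O((b+1)2^b)$.

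**Restrictions.** Let $H\in\mathbb F_2^{n\times b}$ have any rank, and let $c\in\mathbb F_2^n$. Since $\chi_\alpha(Hy+c)=\chi_\alpha(c)\chi_{H^\top\alpha}(y)$, the function $y\mapsto f(Hy+c)$ has Fourier coefficient
$$\sum_{\alpha:\,H^\top\alpha=\gamma}\hat f(\alpha)\chi_\alpha(c)\tag{1}$$
at $\gamma\in\mathbb F_2^b$. We call $H^\top\alpha$ the *bucket* of $\alpha$, and (1) the value of bucket $\gamma$ at shift $c$.

**Model.** We use a word RAM with $\Theta(n)$-bit words, together with real registers supporting exact $+,-,\times,\div$ and comparison. A word can be copied to a real register, but there is no floor operation on reals. An oracle call or a random word costs one step. A list $D$ of pairs $(\alpha,v)$ represents the vector whose entry at $\alpha$ is the sum of the values listed with $\alpha$.

**Completing a frequency.** Suppose that $b$ specified rows of $W\in\mathbb F_2^{n\times b}$ form an invertible matrix. Then $\alpha$ is a linear function of $W^\top\alpha$ and of the $n-b$ coordinates of $\alpha$ outside those rows. Gaussian elimination on words finds this linear map in time $O(n(b+1))$. Each application takes $O(n)$ time, by adding up columns. We call this *completing* $\alpha$.

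## 3 A Warm-up Algorithm

We keep the round schedule and collision analysis of Anonymous (2026), which follow the pattern of Hassanieh et al. (2012), and make two changes. First, as in Scheibler et al. (2015), we shift only along a complement of the hashing subspace. Second, we merge all the shifts into one function, so that a round needs only two transforms. The algorithm also accepts an initial guess $D$, which Section 4 will use.

> **Algorithm 1: Recovery with two transforms per round**
>
> **Input:** oracle $f$, a list $D$, a bound $s\ge1$ on $|\operatorname{supp}(\hat f-D)|$, and an error probability $\delta$.
>
> Set $C=16/\delta$. If $Cs\ge2^n$, read all of $f$ and return its transform. Otherwise, for $r=0,\dots,\lfloor\log_4s\rfloor$:
>
> 1. Draw $b_r=\lceil\log(Cs/2^r)\rceil$ uniform vectors in $\mathbb F_2^n$. Let the columns of $H$ be a reduced echelon basis of their span. Let $I\subseteq[n]$ be the set of non-pivot coordinates, and put $\nu(\alpha)=\sum_{i\in I}2^i\alpha_i\in\mathbb Z$.
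> 2. Compute the transforms $\hat F,\hat G$ of
> $$F(y)=f(Hy),\qquad G(y)=\sum_{i\in I}2^{i-1}\big(f(Hy)-f(Hy+e_i)\big).$$
> 3. For each $(\alpha,v)\in D$, subtract $v$ from $\hat F(H^\top\alpha)$ and $v\,\nu(\alpha)$ from $\hat G(H^\top\alpha)$.
> 4. For each $\gamma$ with $\hat F(\gamma)\ne0$: if some $\alpha$ has $H^\top\alpha=\gamma$ and $\nu(\alpha)=\hat G(\gamma)/\hat F(\gamma)$, append $(\alpha,\hat F(\gamma))$ to $D$.
>
> After the last round, merge equal frequencies in $D$, drop zeros, and return $D$.

**Theorem 3.** *Let $1\le s\le k\le2^n$, and let $D$ have at most $k$ pairs. For fixed $\delta$, Algorithm 1 runs in $O(nk)$ time and makes $O(s(1+n-\log s))$ queries, whose locations depend on neither $f$ nor $D$. If $|\operatorname{supp}(\hat f-D)|\le s$, it returns $\hat f$ with probability at least $1-\delta$.*

*Proof.* The case $Cs\ge2^n$ is immediate, so assume $Cs<2^n$. Then $b_r\le n$.

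*Correctness.* Let $\rho=\hat f-D$ be the residual at the start of round $r$, and let $s_r=|\operatorname{supp}\rho|$. By (1) and the identity $1-\chi_\alpha(e_i)=2\alpha_i$, after line 3 we have
$$\hat F(\gamma)=\sum_{H^\top\alpha=\gamma}\rho(\alpha),\qquad \hat G(\gamma)=\sum_{H^\top\alpha=\gamma}\rho(\alpha)\nu(\alpha).$$
The pair $(H^\top\alpha,\nu(\alpha))$ determines $\alpha$. Hence line 4 removes every element of $\operatorname{supp}\rho$ that is alone in its bucket. An empty bucket produces nothing, and any other bucket produces at most one pair. So if $X_r$ elements are not alone, then $s_{r+1}\le2X_r$.

Two distinct frequencies share a bucket with probability $2^{-b_r}$. Conditionally on the earlier rounds, this gives $\mathbb EX_r\le s_r^22^{-b_r}$. If $s_r\le s/4^r$, Markov's inequality yields
$$\Pr\big[s_{r+1}>s/4^{r+1}\big]\le 8\cdot\frac{s}{4^r}\cdot\frac{2^r}{Cs}=\frac8{C2^r}.$$
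These probabilities sum to at most $\delta$. If none of the events occurs, the final residual has sparsity below $1$ and so is zero.

*Queries.* If $H$ has $b\le b_r$ columns, the round makes $2^b(n-b+1)$ queries. This expression is nondecreasing over integers $b\le n$, so it is at most $2Cs2^{-r}(n-\log s+r+1)$. Summing over $r$ gives the bound.

*Time.* Lines 1 and 2 take $O(n2^{b_r})$ time, with the points $Hy$ listed in Gray-code order. In line 4, we extract the binary digits of the ratio from the top by $O(n)$ comparisons and subtractions, check that nothing remains, and complete $\alpha$. This also takes $O(n2^{b_r})$ time per round. The sum over all rounds is $O(ns)$.

The list $D$ always has $O(k)$ pairs. In line 3, $\nu(\alpha)$ costs a mask and a shift. To compute $H^\top\alpha$, split the coordinates into $\lceil n/\omega\rceil$ chunks of at most $\omega=\lceil\log 2k\rceil$ bits. Tabulate $H^\top$ on each chunk in $O(2^\omega)=O(k)$ time, and use one lookup per chunk for each pair. Line 3 then costs $O(k\lceil n/\omega\rceil)$ per round. There are at most $\omega$ rounds, for a total of $O(nk)$. The final merge is a sort of $O(k)$ words. ∎

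Taking $s=k$ and $D=\emptyset$ already gives $O(k\lambda+k)$ queries and $O(nk)$ time.

## 4 The Main Algorithm

The main algorithm calls Algorithm 1 twice, each time on a problem that needs only $o(k\lambda)$ queries. The first call learns the coefficients, together with a short linear sketch of each frequency. The second call repairs a small fraction of wrong or missing frequencies.

The remaining queries are the bulk of the cost. We hash the frequencies into buckets of load about $K$ and cut the coordinates into blocks of length $m$. Within one bucket, a block holds about $Km$ unknown bits. We show that $(1+o(1))Km$ bucket values almost always determine them. Parity checks in the sketch fill in the few blocks that remain undetermined.

**Parameters.** Let $\lambda_0$ be a sufficiently large constant depending on $\delta$. For $\lambda<\lambda_0$, Theorem 1 follows from Theorem 3, so the analysis assumes $\lambda\ge\lambda_0$. Put
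$$\Lambda=\lfloor\log\lambda\rfloor,\qquad \varepsilon=1/\lfloor\Lambda^{1/12}\rfloor .$$
Let $b\ge0$ be the least integer for which $\mu:=k/2^b\le2\varepsilon^{-3}$. Thus either $b=0$ or $\mu>\varepsilon^{-3}$. Set
$$K=\lfloor(1+\varepsilon)\mu\rfloor,\quad m=\Big\lfloor\frac{\Lambda}{2K}\Big\rfloor,\quad q=\lceil(1+3\varepsilon)Km\rceil,\quad J=\Big\lceil\frac{n-b}m\Big\rceil,\quad R=2\Lambda,$$
and let $S$ be the power of two in $[2J/\Lambda^2,\,4J/\Lambda^2)$. Since $n-b=\lambda+\log\mu$ and $\lambda$ is large, we have $\varepsilon\le1/4$, $J\le\lambda$, and
$$1\le K\le3\Lambda^{1/4},\qquad m\ge\frac{\Lambda^{3/4}}7,\qquad \frac\Lambda3\le Km\le\frac\Lambda2,\qquad q\le\Lambda,\qquad \lambda\le Jm\le\lambda+\Lambda.\tag{2}$$

**Blocks and sketch.** For $a\in[J]$, let $E_a$ be the $n\times m$ matrix with columns $e_{b+(a-1)m+1},\dots,e_{b+am}$, where $e_i=0$ for $i>n$. These $J$ blocks cover the last $n-b$ coordinates. Draw the following independently and uniformly:
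$$H\in\mathbb F_2^{n\times b},\qquad t_1,\dots,t_q\in\mathbb F_2^n,\qquad x_1,\dots,x_q\in\mathbb F_2^m,\qquad \sigma_1,\dots,\sigma_R:[J]\to[S].$$
For $r\in[R]$ and $\ell\in[S]$, let $B_{r,\ell}=\sum_{a:\sigma_r(a)=\ell}E_a$. Define
$$\Phi=\big[\,H\mid t_1\cdots t_q\mid B_{1,1}\mid\cdots\mid B_{R,S}\,\big].$$
The *sketch* of $\alpha$ is $\Phi^\top\alpha$. Its first $b$ bits are the bucket of $\alpha$. By (2), the number $d=b+q+RSm$ of columns of $\Phi$ satisfies
$$\log k\le d\le\log k+17\lambda/\Lambda\le n.\tag{3}$$
By (1), the function $f\circ\Phi$ on $\mathbb F_2^d$ is $k$-sparse. Its spectrum is obtained by moving each coefficient of $f$ to the sketch of its frequency.

> **Algorithm 2: Recovery from crowded buckets**
>
> **Input:** oracle $f$, sparsity $k$, and an error probability $\delta$.
>
> 1. If $\lambda<\lambda_0$, return the output of Algorithm 1 with $s=k$ and $D=\emptyset$. Otherwise draw the random objects above.
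> 2. *Sketch.* Run Algorithm 1 on $f\circ\Phi$ with $s=k$, $D=\emptyset$ and error $\delta/4$. Fail if it returns more than $k$ pairs. Group the pairs by their first $b$ bits.
> 3. *Measure.* Query $f(Hy+t_i+E_ax_i)$ for all $y\in\mathbb F_2^b$, $i\in[q]$ and $a\in[J]$.
> 4. *Decode.* Apply the decoder of Lemma 4 to each nonempty group of at most $K$ pairs. Collect its outputs in a list $D$.
> 5. *Repair.* Let $s=\lfloor40\varepsilon k/\delta\rfloor$. If $s=0$, return $D$. Otherwise return the output of Algorithm 1 on $f$, $D$ and $s$, with error $\delta/4$.

### 4.1 Analysis of Algorithm 2

We first show that one block is almost always determined by its $q$ bucket values (Lemmas 1 and 2). We then show that most frequencies lie in buckets where every block can be found (Lemma 3). Finally, we decode all such buckets with a single transform (Lemma 4).

**Setup.** Fix $H$ and a bucket containing $\kappa\ge1$ elements $\alpha_1,\dots,\alpha_\kappa$ of $\operatorname{supp}\hat f$. Let $v_j=\hat f(\alpha_j)\neq0$. Let $P$ be the $\kappa\times n$ matrix with rows $\alpha_j$, and let $Z\le\mathbb F_2^\kappa$ be its column space. Define
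$$g(z)=\sum_{j=1}^\kappa v_j(-1)^{z_j}\quad(z\in\mathbb F_2^\kappa),\qquad \zeta_i=Pt_i,\qquad A_a=PE_a .$$
The vectors $\zeta_i$ are independent and uniform in $Z$. The matrix $A_a$ holds block $a$ of all $\kappa$ frequencies.

A *candidate* is a $\kappa\times m$ matrix whose columns lie in $Z$. The *signature* of a candidate $A$ is
$$\big(g(\zeta_i+Ax_i)\big)_{i\in[q]}.$$
By (1), the values of the bucket at the shifts $t_i+E_ax_i$, $i\in[q]$, form the signature of $A_a$. Block $a$ is *ambiguous* if some other candidate has the same signature as $A_a$.

**Step 1: a block is rarely ambiguous.** For a subspace $U\le Z$ and $z\in Z$, let
$$p_U(z)=\Pr_{w\in U}\big[g(z+w)=g(z)\big].$$
The choice $w=0$ shows that $p_U(z)\ge2^{-\dim U}$. The next inequality is the source of the constant $1$ in Theorem 1.

**Lemma 1.** *For every subspace $U\le Z$,*
$$\mathbb E_{z\in Z}\big[-\log p_U(z)\big]\ \ge\ \frac{\dim U}{\kappa}.$$

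*Proof.* The rows of $P$ are distinct. Hence the $\kappa$ characters $z\mapsto(-1)^{z_j}$ of $Z$ are distinct, and so linearly independent. We can therefore choose $\tau_1,\dots,\tau_\kappa\in Z$ such that the real matrix $\big((-1)^{(\tau_l)_j}\big)_{l,j}$ is invertible. Since
$$g(z+\tau_l)=\sum_j(-1)^{(\tau_l)_j}\,v_j(-1)^{z_j},$$
the values $g(z+\tau_1),\dots,g(z+\tau_\kappa)$ determine every $v_j(-1)^{z_j}$. As $v_j\ne0$, they determine $z$.

Now let $z$ be uniform in $Z$, and write $\operatorname{Ent}(\cdot\mid z+U)$ for Shannon entropy conditioned on the coset of $z$. By subadditivity,
$$\dim U=\operatorname{Ent}(z\mid z+U)\le\sum_{l=1}^\kappa\operatorname{Ent}\big(g(z+\tau_l)\mid z+U\big).$$
The point $z+\tau_l$ is uniform in $Z$, and the cosets $z+U$ and $z+\tau_l+U$ determine each other. So every summand equals $\operatorname{Ent}(g(z)\mid z+U)$, which is $\mathbb E_z[-\log p_U(z)]$. ∎

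**Lemma 2.** *If $\kappa\le K$, each block is ambiguous with probability at most $\Lambda^{-3}$ over the $t_i$ and $x_i$.*

*Proof.* Fix $a$ and put $z_i=\zeta_i+A_ax_i$. The $z_i$ are independent, uniform in $Z$, and independent of $(x_1,\dots,x_q)$. Any other candidate has the form $A_a+\Delta$, where the column space $U$ of $\Delta$ is a nonzero subspace of $Z$. Fix $U$ and let $u=\dim U$.

The variables $\xi_i=-u^{-1}\log p_U(z_i)$ are independent and lie in $[0,1]$. By Lemma 1, their sum has mean at least $q/K\ge(1+3\varepsilon)m$. Since $(1-\varepsilon)(1+3\varepsilon)\ge1+\varepsilon$, the multiplicative Chernoff bound gives
$$\Pr\Big[\sum_i\xi_i<(1+\varepsilon)m\Big]\le e^{-\varepsilon^2m/2}.$$

Condition on values $z_i$ for which $\sum_i\xi_i\ge(1+\varepsilon)m$. For each $\Delta$ with column space $U$, the vectors $\Delta x_i$ are independent and uniform in $U$. So $A_a+\Delta$ has the signature of $A_a$ with probability
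$$\prod_ip_U(z_i)\le2^{-(1+\varepsilon)um}.$$
There are at most $2^{um}$ such matrices $\Delta$, so together they contribute at most $2^{-\varepsilon m}$.

The space $Z$ has at most $2^{K^2}$ subspaces. The block is therefore ambiguous with probability at most
$$2^{K^2}\big(e^{-\varepsilon^2m/2}+2^{-\varepsilon m}\big).$$
By (2), $K^2\le9\Lambda^{1/2}$ and $\varepsilon^2m\ge\Lambda^{7/12}/7$. Hence this is at most $\Lambda^{-3}$ for large $\lambda$. ∎

**Step 2: most frequencies lie in good buckets.** Call a nonempty bucket *good* if the following hold.

- **(G1)** $\kappa\le K$.
- **(G2)** The vectors $\zeta_1,\dots,\zeta_q$ span $Z$.
- **(G3)** For each ambiguous block $a$, there is an $r$ such that $\sigma_r(a)\ne\sigma_r(a')$ for all other ambiguous blocks $a'$.

**Lemma 3.** *Each $\alpha\in\operatorname{supp}\hat f$ lies in a good bucket with probability at least $1-5\varepsilon$.*

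*Proof.* If $b=0$, then $K\ge k$ and (G1) holds. Otherwise $\mu>\varepsilon^{-3}$. Let $Y$ count the other elements $\beta$ of the support with $H^\top(\alpha+\beta)=0$. Each of these events has probability $2^{-b}$. They are pairwise independent, because two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So the mean and variance of $Y$ are at most $\mu$.

If (G1) fails, then $Y+1>(1+\varepsilon)\mu$, and hence $Y-\mathbb EY>\varepsilon\mu-1\ge\varepsilon\mu/2$. By Chebyshev's inequality, this has probability at most $4/(\varepsilon^2\mu)\le4\varepsilon$.

Now fix an $H$ for which (G1) holds. A union bound over the nonzero linear functionals on $Z$ shows that (G2) fails with probability at most $2^{K-q}$.

By Lemma 2 and Markov's inequality, at most $J/\Lambda^2\le S/2$ blocks are ambiguous, except with probability $1/\Lambda$. Suppose this is so. The maps $\sigma_r$ are independent of the set of ambiguous blocks. Under each map, a given ambiguous block collides with another with probability at most $1/2$. Hence (G3) fails with probability at most $J2^{-R}\le4/\lambda$.

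Finally, $2^{K-q}+1/\Lambda+4/\lambda=o(\varepsilon)$ by (2). ∎

**Step 3: one transform decodes every good bucket.** Computing all the signatures separately would take $qJ$ transforms, which is too slow. We pack them into one.

Let $\mathcal E$ be the event that line 2 returns the spectrum of $f\circ\Phi$ and that the first $b$ rows of $[H\mid t_1\cdots t_q]$ are linearly independent.

**Lemma 4.** *Line 4 can be implemented in $O(nk)$ time so that no group produces more pairs than it contains. On the event $\mathcal E$, the group of each good bucket produces exactly the pairs $(\alpha_j,v_j)$ of that bucket.*

*Proof.* We describe the decoder and prove it correct for a good bucket on the event $\mathcal E$. On other groups it performs the same operations, and it outputs nothing if an operation cannot be carried out. Appendix A bounds the time.

*Reading the sketch.* For $j\ne j'$, some $z\in Z$ has $z_j\ne z_{j'}$. By (G2), so does some $\zeta_i$. Hence the frequencies in the bucket have distinct sketches, and the group consists exactly of the pairs $(\Phi^\top\alpha_j,v_j)$. From these we obtain $g$, the vectors $\zeta_i$, their span $Z$, and the check sums
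$$PB_{r,\ell}=\sum_{a:\,\sigma_r(a)=\ell}A_a.\tag{4}$$

*Packing.* The set $g(\mathbb F_2^\kappa)$ has at least two elements. Let $\Gamma$ be their largest absolute value, and let $\eta>0$ be the smallest gap between them. Set $M=1+5\max(\Gamma/\eta)$, where the maximum is over all groups being decoded. Compute the transform of the single function
$$G(y)=\sum_{a=1}^J\sum_{i=1}^qM^{-(a-1)q-i}\,f(Hy+t_i+E_ax_i).$$
For a candidate $A$, define $\operatorname{key}(A)=\sum_{i=1}^qM^{-i}g(\zeta_i+Ax_i)$. If our bucket is $\gamma$, then (1) gives
$$\hat G(\gamma)=\sum_{a=1}^JM^{-(a-1)q}\operatorname{key}(A_a).\tag{5}$$

*Unpacking.* Sort the candidates by key. We have $\Gamma/(M-1)\le\eta/5$. So if two signatures first differ in position $i$, their keys differ by at least
$$M^{-i}\Big(\eta-\frac{2\Gamma}{M-1}\Big)\ge\frac35\,\eta M^{-q}.$$
The terms of (5) with $a\ge2$ sum to at most $M^{-q}\Gamma/(M-1)\le\frac15\eta M^{-q}$ in absolute value. Therefore $\operatorname{key}(A_1)$ is the key nearest to $\hat G(\gamma)$, and binary search finds it.

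Subtracting this key and multiplying by $M^q$ gives a sum of the same form that starts at block 2. Repeating, we obtain $\operatorname{key}(A_a)$ for every $a$. If only one candidate has that key, it is $A_a$. Otherwise we mark block $a$. The marked blocks are exactly the ambiguous ones.

*Filling in.* By (G3), each marked block is the only marked term in one of the sums (4), and we solve for it. We now know the last $n-b$ coordinates of every $\alpha_j$.

On $\mathcal E$, we can choose $b$ columns of $[H\mid t_1\cdots t_q]$ that form a matrix $W$ whose top $b\times b$ part is invertible. The sketch contains $W^\top\alpha_j$. We complete $\alpha_j$ and output $(\alpha_j,v_j)$. ∎

Lemmas 3 and 4 show that line 4 typically leaves a residual of sparsity $O(\varepsilon k)$, which line 5 removes. Appendix A adds up the failure probabilities and the costs.

### 4.2 Optimality of Algorithm 2

*Proof of Theorem 2.* By averaging over the random choices of the algorithm, it suffices to consider a deterministic algorithm on a random input.

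(a) Choose $T\in\mathbb F_2^{(\log k)\times n}$, $c\in\mathbb F_2^{\log k}$ and $\alpha\in\mathbb F_2^n$ independently and uniformly. Let $V=\{x:Tx=c\}$ and $f=\chi_\alpha\mathbf 1_V$. This function is $k$-sparse, because
$$\mathbf 1_V(x)=\frac1k\sum_\beta(-1)^{\langle\beta,Tx+c\rangle}.$$
Except with probability $k2^{-n}=2^{-\lambda}$, the matrix $T$ has full row rank, and then $V$ is an affine subspace of dimension $\lambda$.

Let $N$ be the number of distinct query points in $V$. Given a $V$ of dimension $\lambda$, the function $f$ is uniform over at least $2^\lambda$ possibilities, and there are at most $2^N$ possible answer strings. So the conditional success probability is at most $2^{N-\lambda}$.

The events $x\in V$ have probability $1/k$ and are pairwise independent. If $Q\le k(\lambda-4\sqrt\lambda)$, then $\mathbb EN\le\lambda-4\sqrt\lambda$ and $\operatorname{Var}N\le\lambda$. Chebyshev's inequality gives $\Pr[N\ge\lambda-2\sqrt\lambda]\le1/4$. The success probability is then at most
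$$2^{-\lambda}+\tfrac14+2^{-2\sqrt\lambda}<\tfrac13 .$$

(b) If $k=1$, the $2^n$ characters give at most $2^Q$ transcripts, so $Q\ge n$. For $k\ge2$, let $f$ be the indicator of the graph of a uniformly random linear map $\mathbb F_2^\lambda\to\mathbb F_2^{\log k}$. There are $k^\lambda$ such functions, all $k$-sparse.

Call a query *new* if its answer is $1$ and it lies outside the span of the earlier queries with answer $1$. At most $\lambda$ queries are new. Any other query has answer $1$ exactly when it lies in that span. So the positions of the new queries determine the transcript, and at most $\sum_{i\le\lambda}\binom Qi$ functions are recovered.

If $Q<\lambda$, this sum is at most $2^{\lambda-1}<\frac23k^\lambda$, which is too few. Hence $Q\ge\lambda$ and $(eQ/\lambda)^\lambda\ge\frac23k^\lambda$. It follows that $Q\ge(2/3)^{1/16}k\lambda/e\ge k\lambda/3$. ∎

## Appendix

## A Remaining Parts of the Proof of Theorem 1

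**Success Probability.** Line 2 fails with probability at most $\delta/4$, by Theorem 3. A uniform $b\times(b+q)$ matrix has dependent rows with probability at most $2^{-q}\le\delta/4$. So $\mathcal E$ fails with probability at most $\delta/2$.

Let $X$ be the number of elements of $\operatorname{supp}\hat f$ whose bucket is not good. Lemma 3 gives $\mathbb EX\le5\varepsilon k$. Since $2X$ is an integer, Markov's inequality gives
$$\Pr[2X>s]=\Pr[2X>40\varepsilon k/\delta]\le\delta/4 .$$

Suppose that $\mathcal E$ holds and $2X\le s$. By (1), the group of a bucket has no more pairs than the bucket has frequencies. By Lemma 4, the list $D$ then consists of the correct pairs of all good buckets and at most $X$ other pairs. Hence $|\operatorname{supp}(\hat f-D)|\le2X\le s$.

If $s=0$, then $D=\hat f$. Otherwise $1\le s\le k$, because $\lambda$ is large. Line 5 uses fresh randomness, so by Theorem 3 it fails with probability at most $\delta/4$. The total failure probability is at most $\delta$.

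**Query Complexity.** By Theorem 3 and (3), line 2 makes
$$O\big(k(1+d-\log k)\big)=O(k\lambda/\Lambda)$$
queries. Using (2) and $2^bK\le(1+\varepsilon)k$, line 3 makes
$$2^bqJ\le2^bK\cdot Jm\cdot\Big(1+3\varepsilon+\frac1{Km}\Big)\le(1+O(\varepsilon))\,k\lambda$$
queries. If $s\ge1$, write $s=\theta k$, where $\theta=O(\varepsilon)$. Line 5 makes
$$O\big(\theta k(1+\lambda+\log(1/\theta))\big)=O(\varepsilon k\lambda+k)$$
queries. Since $\varepsilon=O(\log^{-1/12}\lambda)$, the sum is the bound in Theorem 1.

The queries of Algorithm 1 do not depend on $D$, and $s$ is fixed in advance. So every query location is a function of $n$, $k$, $\delta$ and the random choices. The algorithm is therefore non-adaptive.

**Time Complexity.** We use $2^bK\le2k$ and $RJ=O(\Lambda\lambda/m)=O(K\lambda)$.

1. *Preparation.* Drawing the random objects takes $O(n+RJ)$ time. The first columns of all the $B_{r,\ell}$ are built in $O(RJ)$ time, and each other column is a truncated shift of one of these. Choosing $W$ and preparing the completion map takes $O(n(b+1))$ time.
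2. *Calls to Algorithm 1.* Each takes $O(nk)$ time by Theorem 3. To simulate the oracle $f\circ\Phi$, apply $\Phi$ once to the basis chosen in each round, at a cost of $O(nb_r)$. Each query point then costs $O(1)$ word operations.
3. *Packing.* Each query point in line 3 costs $O(1)$. Horner's rule forms $G$ in $O(2^bqJ)=O(k\lambda)$ time. Its transform takes $O((b+1)2^b)=O(nk)$ time.
4. *Tables.* A group has at most $2^{Km}\le\sqrt\lambda$ candidates. Computing $\Gamma$, $\eta$ and the sorted keys, with repeated keys flagged, takes $\sqrt\lambda\,\Lambda^{O(1)}=O(\lambda)$ time per group. The $J$ binary searches take $O(JKm)=O(K\lambda)$ time per group.
5. *Filling in.* Each matrix $A_a$ fits in a word. For each $r$, one pass over the blocks counts the marked terms and adds the unmarked terms of every sum (4). A second pass solves the sums with one marked term. This takes $O(RJ)=O(K\lambda)$ time per group. Reading the sketches, and assembling and completing the frequencies, takes $O(Kn)$ time per group.

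There are at most $2^b$ groups, so the total is $O(nk)$. This completes the proofs of Lemma 4 and Theorem 1. ∎

## B Discussion

### B.1 Bounded Precision

The numbers in (5) can be long, because $M$ depends on the gaps between bucket values. For integer-valued functions we can avoid long numbers altogether.

**Proposition 1.** *If $f$ takes integer values of absolute value $2^{O(n)}$, then Theorem 1 holds on a word RAM with $O(n)$-bit words and no real registers.*

*Proof.* Multiply $f$ by $2^n$, so that $\hat f$ is integer-valued and $\|\hat f\|_1=2^{O(n)}$.

In Algorithm 1, all bucket values are now integers, and the ratio is tested by integer division. The values appended in a round have total absolute value at most $\|\hat f-D\|_1$. So this norm at most doubles in each of the $O(n)$ rounds, and all numbers have $O(n)$ bits. This covers both calls, since the values given to the second call are outputs of the first. It remains to replace the packing and unpacking in Lemma 4.

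*Modular keys.* Let $h=\lceil3\log n\rceil$. Draw $h^2$ uniform integers from $[2^h,2^{h+1})$ and let $p$ be the first prime among them. This takes $h^{O(1)}=O(n)$ time, as primality is decidable in polynomial time (Agrawal et al., 2004). A prime is found with probability $1-n^{-\Omega(1)}$, and it is then uniform among $\Omega(n^3/\log n)$ primes. Draw uniform integers $w_1,\dots,w_q\in[0,2^h)$, and redefine
$$\operatorname{key}(A)=\sum_iw_i\,g(\zeta_i+Ax_i)\bmod p .$$

Two distinct signatures differ in some position by a nonzero $O(n)$-bit integer. That integer has $O(n/\log n)$ prime factors in our interval, so $p$ divides it with probability $O(n^{-2})$. If $p$ does not divide it, the two keys agree with probability at most $2^{-h}$.

Add to the definition of a good bucket the following condition: a prime is found, and for each $a$, every candidate with the key of $A_a$ also has its signature. A bucket satisfying (G1) has at most $J\sqrt\lambda\le n^{3/2}$ pairs of a block and a candidate. So the new condition fails with probability $n^{-\Omega(1)}=o(\varepsilon)$, and Lemma 3 still holds.

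*Computing the keys.* By (1), $\operatorname{key}(A_a)$ is the residue modulo $p$ of the Fourier coefficient at $\gamma$ of
$$G_a(y)=\sum_iw_i\,f(Hy+t_i+E_ax_i).$$
For each $y$, store the $J$ residues $G_a(y)\bmod p$ in fields of $h+4$ bits. By (2) and $\lambda\le n$, they occupy
$$O(J\log n)=O\Big(K\frac{\lambda}{\log\lambda}\log n\Big)=O(Kn)$$
bits, which is $O(K)$ words.

Fieldwise addition and subtraction modulo $p$ take $O(1)$ operations per word. First form $u+v$ or $u+p-v$ in each field, a number in $[0,2p)$. In a copy, add $2^{h+2}-p$ to each field. The bit of weight $2^{h+2}$ is then set exactly in the fields whose value was at least $p$. Shift these bits to the bottom of their fields, mask, multiply by $p$, and subtract.

All $J$ unnormalized transforms therefore take $O(K(b+1)2^b)=O(nk)$ time together. Unpacking the results and multiplying by $2^{-b}\bmod p$ gives every key in $O(J2^b)$ further time. The rest of the decoder is unchanged. ∎

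### B.2 Limitations and Extensions

**The lower-order term.** The relative error $\log^{-1/12}\lambda$ in Theorem 1 decays very slowly, and $\lambda_0$ is very large. Algorithm 2 settles the asymptotic constant, but Algorithm 1 is the one to implement. Theorem 2 leaves room for a much smaller error term.

**Other sparsities and adaptive queries.** When $k$ is not a power of two, our non-adaptive bounds differ by a factor of at most $2+o(1)$. For adaptive algorithms and powers of two, we show only that the leading constant lies between $1/3$ and $1$.

**Very dense spectra and noise.** For $k=2^{n-o(n)}$ we do not claim that the running time is optimal, since the problem then approaches a dense transform. Finally, Lemma 1 relies on exact equality of bucket values, so a version for approximately sparse functions would need a different argument.
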